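\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ath}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
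\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal Cooling of Many Markovian Qubits]{Optimal Cooling of Many Markovian Qubits under Hot or Dephasing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ qubits which relax independently under the same non-unital Lindblad equation and are steered by an arbitrary, possibly entangling, Hamiltonian.
For hot or dephasing noise we prove that no control lowers the entropy faster or further than time-optimal cooling of each qubit separately.
This covers (i) every Lindblad equation whose purest stabilizable state has largest eigenvalue at most $2/3$, (ii) every Lindblad equation in which Hermitian terms make up at least half of the noise, and (iii) the Bloch equations with $T_2\leq T_1$ at any temperature.
For registers containing several species of partially polarized Bloch qubits with $T_2\leq T_1$ we find the optimal cooling law in the limit of large registers.
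Here collective control cools below equilibrium exactly when the relaxation times $T_1$ differ.
The proofs combine a convexity property of the single qubit problem with a lower bound on the decay of mutual information in terms of quantum discord.
Cold noise with weak dephasing remains open in general.
\end{abstract}

\maketitle

\section{Introduction}

A quantum register has to be initialized as a whole, and its qubits may interact while they are being cooled.
For one Markovian qubit with fast unitary control the cooling problem is solved.
Following work on the Bloch equations~\cite{Lapert10}, Malvetti~\cite{Qubit24} determined the optimal protocol and the purest stabilizable state for an arbitrary Lindblad equation.
For $N$ qubits the corresponding reduced control system~\cite{Reduced23} has dimension $2^N-1$, and it has been solved in this way only for special systems with few levels~\cite{Sklarz04,Cooling24}.

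The obvious strategy is to run the single qubit protocol $N$ times in parallel, and we ask whether one can do better.
There are reasons to expect so.
Algorithmic cooling~\cite{SV99,Boykin02} and the quantum refrigerator~\cite{BGH13} profit from moving entropy between qubits, and entangled inputs can lower the output entropy of independent channels~\cite{Hastings09}.

Our main result, Theorem~\ref{thm:main}, is that for identical qubits the parallel protocol minimizes the entropy, for every $N$ and at every time, provided that the noise measures each qubit fast enough.
We verify this condition for all non-unital Lindblad equations whose purest stabilizable state has eigenvalue $\lambda^\star\leq2/3$, with no symmetry or detailed balance assumed.
It also holds if at least half of the noise is Hermitian, and for the Bloch equations with $(2\lambda^\star-1)T_2\leq T_1$.
In these cases the $N$-qubit problem reduces to the scalar differential equation of~\cite{Qubit24}.
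Our second result, Theorem~\ref{thm:mixed}, concerns registers with several species obeying Bloch equations with $T_2\leq T_1$ and $1/2<\lambda^\star<1$.
This models algorithmic cooling with finite relaxation times, cf.~\cite{Brassard14}.
We obtain a lower bound on the entropy which holds for all register sizes and is attained as the size grows.

Minimizing output entropy at fixed input entropy is a classical problem, solved for binary channels by Mrs.\ Gerber's lemma~\cite{WZ73,AK77}.
For bosonic attenuators it is settled by the entropy photon-number inequality~\cite{EPnI26}, after earlier work on the entanglement-breaking case~\cite{DePalma19}.
For qubit channels the unconstrained minimum output entropy is now known to be additive~\cite{Wu26,ZW26}, but this does not cover controls acting during the noise.
The closest result is due to Beigi and Mehrabi~\cite{BM26}, who prove a Mrs.\ Gerber's lemma for a family of Pauli channels including the depolarizing channel.
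These channels are unital and hence cannot cool.
Like them we remove one qubit at a time using an optimized measurement, an idea related to Shor's treatment of entanglement-breaking channels~\cite{Shor02}.
Other bounds which do not depend on the Hamiltonian can be found in~\cite{Uzdin14,Dive16} and, for reset noise, in~\cite{XP26}.

We do not settle the question for all Lindblad equations.
For the remaining Bloch equations, spontaneous emission among them, we find the least stabilizable entropy, but prove time-optimality only until the larger eigenvalue reaches $0.78$.
Remark~\ref{rmk:limit} explains where the method stops.

\subsection*{Outline}

Section~\ref{sec:systems} defines the control systems.
Section~\ref{sec:rates} rewrites the single qubit problem in terms of entropy and shows that it is convex.
Section~\ref{sec:additivity} introduces the measurement rate and proves the additivity theorem.
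These tools are applied to general Lindblad equations in Section~\ref{sec:general}, and to the Bloch equations and mixed registers in Section~\ref{sec:bloch}.
Appendix~\ref{app:calc} contains two computations.

\section{Control systems} \label{sec:systems}

\subsection{Bloch ball and Lindblad equation}

We write qubit states as $\frac12(\one+x\cdot\sigma)$ with $x$ in the unit ball of $\R^3$, and call $r=|x|$ the \emph{polarization}.
The larger eigenvalue is $\lambda=(1+r)/2$.
The von Neumann entropy $S$ of such a state is denoted by $h(r)$.
Logarithms are natural, so that $h(0)=\log2$, $h(1)=0$ and $h'(r)=-\ath r$.

A Lindblad generator has the form
\[
\cL=-\iu[H_0,\cdot\,]+\sum_k\cD_{V_k},\qquad
\cD_V(\rho)=V\rho V^*-\tfrac12(V^*V\rho+\rho V^*V).
\]
After changing $H_0$ the Lindblad terms are traceless, say $V_k=v_k\cdot\sigma$ with $v_k\in\mathbb C^3$.
Up to its Hamiltonian part, $\cL$ is a linear function of the \emph{Kossakowski matrix} $C=\sum_kv_kv_k^*$, which can be any positive semi-definite matrix.
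Hermitian Lindblad terms correspond to real $C$.
Up to a rotation, the Bloch vector obeys $\dot x=b-Gx$, where
\[
G=2\big(\tr(C)\one-\Re C\big),\qquad b=4\sum_k\Re v_k\times\Im v_k.
\]
The generator is \emph{non-unital} if $b\neq0$, and then $G$ is positive definite.
We denote the extreme eigenvalues of $G$ by $g_{\min}$ and $g_{\max}$, and we set
\[
\gamma=\min\{2g_{\min},\,g_{\max}\}.
\]

\subsection{Full and reduced control systems}

Let $\cL_i$ be a Lindblad generator acting on the $i$-th of $N$ qubits.
Until Section~\ref{sec:mixed} all $\cL_i$ are copies of one non-unital generator $\cL$.
The \emph{full control system} is
\begin{equation} \label{eq:full} \tag{$\mathsf F$}
\dot\rho(t)=-\iu[H(t),\rho(t)]+\sum_{i=1}^N\cL_i(\rho(t)),
\end{equation}
where $H(t)$ is any locally integrable Hamiltonian on $(\mathbb C^2)^{\otimes N}$.
A state is \emph{stabilizable} if it is a fixed point of~\eqref{eq:full} for some constant $H$.

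For $N=1$ the largest achievable derivative of the polarization is
\[
\mu(r)=\max_{|n|=1}\,\big(b\cdot n-r\,n^\top Gn\big).
\]
This is the optimal derivative function of~\cite{Qubit24}, expressed in the variable $r$.
It is Lipschitz and strictly decreasing, with $\mu(0)>0\geq\mu(1)$.
Its root $r^\star=2\lambda^\star-1$ is the polarization of the purest stabilizable state.
Optimal cooling of one qubit is described by the \emph{reduced system}
\begin{equation} \label{eq:reduced} \tag{$\mathsf R$}
\dot r(t)=\mu(r(t)),\qquad r(0)=r_0\in[0,r^\star].
\end{equation}
On bounded time intervals its solution can be approximated arbitrarily well using single qubit controls~\cite{Reduced23,Qubit24}.

\section{Entropy rates and optimal derivatives} \label{sec:rates}

For a Lindblad generator on any finite-dimensional system and an invertible state $\rho$ we define the \emph{entropy rate}
\[
\cE_\cL(\rho)=-\tr\big(\cL(\rho)\log\rho\big).
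\]
It is linear in $\cL$, vanishes for Hamiltonian generators, and is bounded below.
Generators acting on a subsystem are always extended by the identity.
A solution of~\eqref{eq:full} with invertible initial state stays invertible and satisfies $\frac{d}{dt}S(\rho)=\sum_i\cE_{\cL_i}(\rho)$ almost everywhere.
When bounding $S(\rho(t))$ from below we may assume invertibility, since mixing $\rho(0)$ with the maximally mixed state does not lower its entropy, and $\rho(t)$ depends continuously on $\rho(0)$.

For one qubit, the smallest entropy rate at given entropy is the function $f:(0,\log2]\to\R$ defined by
\begin{equation} \label{eq:f}
f(h(r))=-\mu(r)\ath r=\frac{\ath r}{r}\,q(r),\qquad
q(r)=\min_{|x|=r}\big(x^\top Gx-b\cdot x\big).
\end{equation}
If $f$ were not convex, a register could lower its entropy rate by keeping some qubits hotter than others.
Since $f$ is a minimum over directions, its convexity is not evident.

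\begin{proposition} \label{prop:convex}
For every qubit Lindblad generator the function $f$ is convex.
\end{proposition}

\begin{proof}
We only use that $q(1)\geq0$, which holds because the Bloch ball is invariant.
This property survives if $(G,b)$ is replaced by $(G+\eps\one,b+\eps e)$ with a unit vector $e$.
As convexity passes to pointwise limits, we may assume that $b$ is not orthogonal to the lowest eigenspace of $G$.

We use the standard parametrization of the minimizers, cf.~\cite{MS83}.
For $\nu<g_{\min}$ the point $x_\nu=\frac12(G-\nu)^{-1}b$ minimizes $x^\top(G-\nu)x-b\cdot x$ on $\R^3$.
Hence it attains the minimum in~\eqref{eq:f} for $r=|x_\nu|$, and this radius increases smoothly from $0$ to $\infty$ with $\nu$.
Let $m_k=x_\nu^\top(G-\nu)^{-k}x_\nu$.
Then $m_0=r^2$ and $dm_k/d\nu=(k+2)m_{k+1}$, so $d\nu/dr=r/m_1$.
It follows that
\[
q'(r)=2\nu r,\qquad q''(r)=2\nu+\frac{2m_0}{m_1},\qquad
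\frac{d}{d\nu}\,q''(r)=6\Big(1-\frac{m_0m_2}{m_1^2}\Big)\leq0,
\]
where the last step is the Cauchy--Schwarz inequality.
Thus $q'''\leq0$.

Fix $r_1\in(0,1)$ and let $\hat q$ be the second order Taylor polynomial of $q$ at $r_1$.
From $q'''\leq0$ we get $\hat q(1)\geq q(1)\geq0$ and $\hat q(0)\leq q(0)=0$.
Moreover $\hat q'(0)=q'(r_1)-r_1q''(r_1)=-2r_1m_0/m_1\leq0$.
Since
\[
\hat q(r)=\hat q(1)\,r^2+\hat q'(0)\,r(1-r)+\hat q(0)\,(1-r^2),
\]
the function $f$ agrees to second order at $h(r_1)$ with a non-negative combination of
\begin{equation} \label{eq:three}
r\ath r,\qquad -(1-r)\ath r,\qquad -\frac{1-r^2}{r}\ath r.
\end{equation}
By Lemma~\ref{lemma:three} each of these is a convex function of $h(r)$.
Hence $f''(h(r_1))\geq0$.
\end{proof}

\noindent Next we bound the slope of $f$ in the cooling region.

\begin{lemma} \label{lemma:slope}
Let $0<r\leq r^\star$ and $r<1$, and let $n$ attain the maximum defining $\mu(r)$.
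Then $f$ is differentiable at $h(r)$, and
\[
\alpha(r):=-f'(h(r))=n^\top Gn-\frac{\mu(r)}{(1-r^2)\ath r}\leq\gamma.
\]
\end{lemma}

\begin{proof}
For all $r'$ we have $f(h(r'))\leq(r'n^\top Gn-b\cdot n)\ath r'$, with equality at $r'=r$.
A convex function touched from above by a differentiable function has the same derivative at the point of contact.
This gives the formula, and $\mu(r)\geq0$ implies $\alpha(r)\leq g_{\max}$.

The point $x=rn$ attains the minimum in~\eqref{eq:f}, so $2(G-\nu)x=b$ for some multiplier $\nu$.
At another point $x'$ of the same sphere the objective exceeds its minimum by $(x'-x)^\top(G-\nu)(x'-x)$.
Therefore $\nu\leq g_{\min}$.
Using $(1-r^2)\ath r\leq r$ we conclude that
$\alpha(r)\leq n^\top Gn-\mu(r)/r=2\nu\leq2g_{\min}$.
\end{proof}

\section{Measurement rate and additivity} \label{sec:additivity}

The tangents of $f$ are encoded by the quantity
\[
c_\cL(\alpha)=\inf_{\rho>0}\big(\cE_\cL(\rho)+\alpha S(\rho)\big),\qquad\alpha\in\R,
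\]
which makes sense in any finite dimension.

\begin{definition}
A generator $\cL$ on a qubit $\sA$ is \emph{additive at $\alpha$} if
$c_{\cL+\cL'}(\alpha)=c_\cL(\alpha)+c_{\cL'}(\alpha)$
for every Lindblad generator $\cL'$ on every further finite-dimensional system $\sB$.
\end{definition}

\noindent Product states show that ``$\leq$'' always holds.

\subsection{Removing one qubit}

\begin{lemma} \label{lemma:local}
Let a Lindblad generator $\cL$ and a channel $\mathcal M$ act on different subsystems.
If $\rho$ and $\mathcal M(\rho)$ are invertible, then $\cE_\cL(\rho)\geq\cE_\cL(\mathcal M(\rho))$.
\end{lemma}

\begin{proof}
Say $\cL$ acts on $\sB$, and dilate $\mathcal M$ to an isometry from $\sA$ to $\sA'\mathsf E$.
For $\rho_t=e^{t\cL}\rho$, the difference $S(\mathcal M(\rho_t))-S(\rho_t)$ equals the conditional mutual information $I(\mathsf E:\sB|\sA')$ up to a constant.
By strong subadditivity this does not increase under channels on $\sB$.
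Now differentiate at $t=0$.
\end{proof}

Let $\rho$ be an invertible state on $\sA\sB$.
A measurement (POVM) on $\sA$ gives an outcome $j$ with probability $p_j$ and leaves $\sB$ in a state $\beta_j$.
We define
\[
\chi(\rho)=\sup\Big(S(\rho)-\sum_jp_jS(\beta_j)\Big),\qquad
\delta(\rho)=S(\rho_\sA)-\chi(\rho),
\]
where the supremum runs over all measurements.
If $\mathsf J$ denotes the outcome, then $\delta(\rho)=I(\sA:\sB)-\sup I(\mathsf J:\sB)\geq0$ is the \emph{quantum discord}~\cite{OZ01,HV01}.
The trivial measurement shows that $\chi(\rho)\geq S(\rho)-S(\rho_\sB)$.

\begin{lemma} \label{lemma:split}
Every $\cL$ is additive at all $\alpha\leq0$.
It is additive at $\alpha>0$ if
\begin{equation} \label{eq:one-site}
\cE_\cL(\rho)+\alpha\chi(\rho)\geq c_\cL(\alpha)
\end{equation}
holds for all $\sB$ and all invertible states $\rho$ on $\sA\sB$.
\end{lemma}

\begin{proof}
Applied to the partial traces, Lemma~\ref{lemma:local} gives $\cE_{\cL+\cL'}(\rho)\geq\cE_\cL(\rho_\sA)+\cE_{\cL'}(\rho_\sB)$.
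Together with subadditivity of the entropy this settles $\alpha\leq0$.
Applied to a measurement on $\sA$, the same lemma gives
\[
\cE_{\cL'}(\rho)\geq\sum_jp_j\cE_{\cL'}(\beta_j)\geq c_{\cL'}(\alpha)-\alpha\sum_jp_jS(\beta_j).
\]
Optimizing the measurement we get $\cE_{\cL'}(\rho)+\alpha S(\rho)\geq c_{\cL'}(\alpha)+\alpha\chi(\rho)$ for $\alpha>0$.
Adding $\cE_\cL(\rho)$ and using~\eqref{eq:one-site} finishes the proof.
\end{proof}

\subsection{Decay of mutual information}

The difference $\cE_\cL(\rho)-\cE_\cL(\rho_\sA)$ is the rate at which noise on $\sA$ destroys the mutual information $I(\sA:\sB)$.
We will bound it from below by the discord.

Call a qubit channel \emph{measure-and-prepare} if it has the form $\Lambda(\rho)=\sum_{j=0}^1\langle\phi_j|\rho|\phi_j\rangle\,|\psi_j\rangle\langle\psi_j|$ with an orthonormal basis $\phi_0,\phi_1$ and arbitrary unit vectors $\psi_0,\psi_1$.
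Then $\Lambda-\mathrm{id}$ is a Lindblad generator with terms $|\psi_j\rangle\langle\phi_j|$.
We denote its Kossakowski matrix by $C_\Lambda$.

\begin{definition}
The \emph{measurement rate} of $\cL$ is
\[
\kappa=\sup\{a+4\tr R\;:\;aC_\Lambda+R\leq C\},
\]
where $a\geq0$, the channel $\Lambda$ is measure-and-prepare, and $R$ is real and positive semi-definite.
\end{definition}

\begin{proposition} \label{prop:discord}
For every invertible state $\rho$ on $\sA\sB$ it holds that
\[
\cE_\cL(\rho)-\cE_\cL(\rho_\sA)\geq\kappa\,\delta(\rho).
\]
\end{proposition}

\begin{proof}
The left-hand side is linear in $C$, and by Lemma~\ref{lemma:local} it is non-negative for $C\geq0$.
So it suffices to prove the bound with constant $1$ for $\Lambda-\mathrm{id}$, and with constant $4$ for $\cD_X$, where $X=n\cdot\sigma$ for a real unit vector $n$.

In the first case let $\mathsf J$ be the outcome of the measurement made by $\Lambda$.
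By joint convexity of the relative entropy and data processing, the mutual information of $(1-t)\rho+t\Lambda(\rho)$ is at most $(1-t)I(\sA:\sB)+tI(\mathsf J:\sB)$.
Differentiating at $t=0$ gives a decay rate of at least $I(\sA:\sB)-I(\mathsf J:\sB)\geq\delta(\rho)$.

In the second case let $\bar\rho=(\rho+X\rho X)/2$.
By Lemma~\ref{lemma:frenkel},
\[
\cE_{\cD_X}(\rho)-4\big(S(\bar\rho)-S(\rho)\big)
=\int_0^1\frac{8y^2}{(1-y^2)^2}\,\tr\big(\rho-(1+y)\bar\rho\big)_+\,dy,
\]
and the same identity holds for $\rho_\sA$.
The trace of the positive part does not increase under the partial trace.
Hence
\[
\cE_{\cD_X}(\rho)-\cE_{\cD_X}(\rho_\sA)\geq4\big(S(\bar\rho)-S(\bar\rho_\sA)-S(\rho)+S(\rho_\sA)\big).
\]
For the measurement of $X$ we have $S(\bar\rho)-S(\bar\rho_\sA)=\sum_jp_jS(\beta_j)$, so the right-hand side is at least $4\delta(\rho)$.
\end{proof}

\begin{theorem} \label{thm:additive}
Every qubit Lindblad generator is additive at all $\alpha\leq\kappa$.
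\end{theorem}

\begin{proof}
For $0<\alpha\leq\kappa$, Proposition~\ref{prop:discord} gives
\[
\cE_\cL(\rho)+\alpha\chi(\rho)\geq\cE_\cL(\rho_\sA)+\alpha S(\rho_\sA)+(\kappa-\alpha)\delta(\rho)\geq c_\cL(\alpha).
\]
The claim follows from Lemma~\ref{lemma:split}.
\end{proof}

\noindent The state is only compared with its own marginal.
Thus we never need to know the optimal path through the Bloch ball, which is complicated in general and need not be unique~\cite{Qubit24}.

\section{General systems} \label{sec:general}

\subsection{Optimal solution}

By convexity of $f$ we have $c_\cL(\alpha(r))=f(h(r))+\alpha(r)h(r)$.
If $\cL$ is additive at $\alpha(r)$, induction on $N$ therefore shows that every invertible $N$-qubit state satisfies
\begin{equation} \label{eq:tangent}
\sum_{i=1}^N\cE_{\cL_i}(\rho)\geq Nf(h(r))-\alpha(r)\big(S(\rho)-Nh(r)\big).
\end{equation}
The next lemma turns such bounds into statements about solutions.

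\begin{lemma} \label{lemma:compare}
Let $r_1\leq r^\star$, and assume that $\sum_i\cE_{\cL_i}(\rho)\geq Nf(h(u))$ whenever $\rho$ is invertible and $S(\rho)=Nh(u)$ with $0<u<r_1$.
Let $\rho(t)$ and $r(t)$ solve~\eqref{eq:full} and~\eqref{eq:reduced} with $S(\rho(0))\geq Nh(r_0)$.
Then $S(\rho(t))\geq Nh(r(t))$ as long as $r(t)<r_1$.
\end{lemma}

\begin{proof}
Define the continuous function $u(t)$ by $S(\rho(t))=Nh(u(t))$, so that $u(0)\leq r_0$.
If the claim fails, there is an interval $[t_0,t_1]$ with $u(t_0)=r(t_0)$ and $r<u<r_1$ on $(t_0,t_1]$.
There $u$ is locally absolutely continuous, and the assumption together with~\eqref{eq:f} gives $\dot u\leq\mu(u)\leq\mu(r)=\dot r$.
So $u-r$ does not increase on this interval, which is a contradiction.
\end{proof}

\begin{theorem} \label{thm:main}
Let $\cL$ be non-unital with $\kappa\geq\gamma$.
This condition is satisfied in each of the following cases:
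\begin{enumerate}[(i)]
\item \label{it:hot} the purest stabilizable state has $\lambda^\star\leq2/3$,
\item \label{it:herm} for some choice of traceless Lindblad terms $V_k$, the Hermitian ones contribute at least half of $\sum_k\tr(V_k^*V_k)$,
\item \label{it:bloch} $\cL$ describes the Bloch equations with $(2\lambda^\star-1)T_2\leq T_1$.
\end{enumerate}
Let $r(t)$ solve~\eqref{eq:reduced}.
Then for every $N$, every solution of~\eqref{eq:full} with $S(\rho(0))\geq Nh(r_0)$ satisfies
\begin{equation} \label{eq:main}
S(\rho(t))\geq Nh(r(t))\qquad\text{for all }t\geq0.
\end{equation}
Starting from a product of states of polarization $r_0$, single qubit controls come arbitrarily close to this bound.
Moreover the least entropy of a stabilizable $N$-qubit state is $Nh(r^\star)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:slope} and Theorem~\ref{thm:additive}, inequality~\eqref{eq:tangent} holds for all $r\in(0,r^\star]$ with $r<1$.
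If $r_0<r^\star$, then $r(t)<r^\star$ for all $t$, and Lemma~\ref{lemma:compare} with $r_1=r^\star$ proves~\eqref{eq:main}.

The remaining lower bounds are trivial if $r^\star=1$.
Otherwise $f(h(r^\star))=0$ and $\alpha(r^\star)\geq g_{\min}>0$.
Integrating~\eqref{eq:tangent} at $r=r^\star$ gives
\begin{equation} \label{eq:floor}
S(\rho(t))-Nh(r^\star)\geq e^{-\alpha(r^\star)t}\big(S(\rho(0))-Nh(r^\star)\big)
\end{equation}
for all solutions.
This proves~\eqref{eq:main} for $r_0=r^\star$.
Applied to constant solutions it shows that stabilizable states have entropy at least $Nh(r^\star)$.
Tensor powers of the single qubit solutions show that both bounds are sharp.

In case~\ref{it:herm} the Hermitian terms define a real matrix $R$ with $0\leq R\leq C$ and $\kappa\geq4\tr R\geq2\tr C\geq g_{\max}$.
Cases~\ref{it:hot} and~\ref{it:bloch} are Proposition~\ref{prop:hot} and Lemma~\ref{lemma:bloch-kappa} below.
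\end{proof}

\begin{corollary}
Let $\cL$ be non-unital with $\kappa\geq\gamma$, and start from the maximally mixed state.
For every $N$, the infimum of the times needed to give the qubits an average polarization $r<r^\star$ is $\int_0^r du/\mu(u)$.
An average polarization above $r^\star$ cannot be reached.
\end{corollary}

\begin{proof}
If the marginals have average polarization $r$, then $S(\rho)\leq Nh(r)$ by subadditivity and concavity of $h$.
Now apply Theorem~\ref{thm:main} with $r_0=0$.
\end{proof}

\subsection{Hot systems}

A small value of $r^\star$ does not force $C$ to dominate a large real matrix, because the main Lindblad term may be almost but not exactly Hermitian.
We will combine such a term with a small part of the remaining noise to form a measure-and-prepare channel.

\begin{proposition} \label{prop:hot}
If $\cL$ is non-unital and $\lambda^\star\leq2/3$, then $\kappa\geq\gamma$.
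\end{proposition}

\begin{proof}
\emph{Normal form.}
We first show that $C=vv^*+R$ with $R\geq0$ real.
The antisymmetric matrix $\Im C$ annihilates $b$, so $Cb$ is real.
If $Cb\neq0$, subtract $(Cb)(Cb)^\top/(b^\top Cb)$ from $C$.
What remains is positive semi-definite and supported on the plane $b^\perp$.
Subtracting its smaller eigenvalue on this plane, times the projection onto the plane, leaves a matrix of rank one.

Multiplying $v$ by a phase makes its real and imaginary parts orthogonal, with the real part the longer one.
Both are non-zero since $b\neq0$.
After changing the basis and the unit of time, the Lindblad terms are therefore
\[
V=\sqrt P\sigma_z+\iu\sigma_y=\begin{pmatrix}\sqrt P&1\\-1&-\sqrt P\end{pmatrix},\qquad
H_k=\begin{pmatrix}d_k&\bar z_k\\z_k&-d_k\end{pmatrix},
\]
with $P\geq1$ and real $d_k$.
Let $d=\sum_kd_k^2$, $u=\sum_k|z_k|^2$ and $w=d+u=\tr R$.
Then $b=(-4\sqrt P,0,0)$ and $G\leq2\diag(P+1,P,1)+2w\one$, while $G_{zz}=2+2u$.
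Hence
\begin{equation} \label{eq:gamma-bounds}
\gamma\leq4+4u\qquad\text{and}\qquad\gamma\leq2(P+1+w).
\end{equation}
Since $\kappa\geq4w$, we are done if $d\geq1$ or $w\geq P+1$.
From now on let $d<1$ and $w<P+1$.

\emph{The Hermitian part is large.}
The assumption $r^\star\leq1/3$ means that $b\cdot x\leq x^\top Gx$ whenever $|x|=1/3$.
For $x=(-\xi,0,\sqrt{1/9-\xi^2})$ this gives $4\sqrt P\xi\leq2P\xi^2+2(1+w)/9$, that is,
\[
w\geq8-9(1-\sqrt P\xi)^2\qquad\text{for all }\xi\in[0,1/3].
\]
If $P\geq9$ we obtain $w\geq8$.
Otherwise $w\geq8-(3-\sqrt P)^2$, and $w<P+1$ forces $P-3\sqrt P+1>0$.
As $P\geq1$, this means $\sqrt P>(3+\sqrt5)/2>2.6$.
In both cases $w>7.8$ and $u>6.8$.

\emph{A measure-and-prepare channel.}
Set $\eps=\sqrt{d/u}<1$ and
\[
W_0=V-\frac1u\sum_kz_kH_k,\qquad W_1=V+\frac1u\sum_k\bar z_kH_k.
\]
The first matrix is lower triangular and the second is upper triangular.
Both are traceless, and their diagonal entries have modulus at least $\sqrt P-\eps$.
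Adding a suitable multiple of the identity therefore turns $W_j$ into $n_j|\psi_j\rangle\langle j|$, with a unit vector $\psi_j$ and $n_j\geq2(\sqrt P-\eps)$.
Let $\Lambda$ be the channel with Kraus operators $|\psi_j\rangle\langle j|$.
By the Cauchy--Schwarz inequality, the Kossakowski matrix of each $W_j$ is at most $2(vv^*+R/u)$.
Consequently $(\sqrt P-\eps)^2C_\Lambda\leq vv^*+R/u$.
The unused part of $C$ is $(1-1/u)R$, and $w/u=1+\eps^2$.
Thus
\[
\kappa\geq(\sqrt P-\eps)^2+4w(1-1/u)=4w+P-4-2\sqrt P\eps-3\eps^2.
\]

\emph{Conclusion.}
If $P\geq8.4$, the first bound in~\eqref{eq:gamma-bounds} and $w-u=u\eps^2$ give
\[
\kappa-\gamma\geq P-8-2\sqrt P\eps+(4u-3)\eps^2\geq P-8-\frac{P}{4u-3}\geq\frac{23}{24}P-8>0.
\]
If $P<8.4$ we use the average of the two bounds, $\gamma\leq3+2u+P+w$, and find
\[
\kappa-\gamma\geq w-7-2\sqrt P\eps+(2u-3)\eps^2\geq w-7-\frac{P}{2u-3}>0.8-\frac{8.4}{10.6}>0.\qedhere
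\]
\end{proof}

\begin{remark} \label{rmk:limit}
For spontaneous emission, $\cL=\cD_{|0\rangle\langle1|}$, Proposition~\ref{prop:discord} holds with no positive constant.
To see this let $\rho$ be the equal mixture of $|00\rangle$ and $\sqrt{1-\eps}\,|10\rangle+\sqrt\eps\,|01\rangle$, regarded as a limit of its mixtures with the identity.
Its support is invariant under the Lindblad term, and $\cE_\cL(\rho)-\cE_\cL(\rho_\sA)=O(\eps)$.
However $\delta(\rho)$ is of order $\eps\log(1/\eps)$, by the formulas of Koashi--Winter and Wootters~\cite{KW04,Wootters98}.
This is an obstacle to the method and not a counterexample to~\eqref{eq:main}, which we conjecture to hold for every non-unital qubit generator.
\end{remark}

\section{Bloch equations} \label{sec:bloch}

Let $\sigma_+=|0\rangle\langle1|=\sigma_-^*$ and $\tau_r=\frac12(\one+r\sigma_z)$.
Up to a Hamiltonian, the Bloch equations with equilibrium polarization $r^\star\in(0,1]$ are generated by
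\[
\cL=T_1^{-1}\cT_{r^\star}+\gamma_z\cD_{\sigma_z},\qquad
\cT_r=\tfrac{1+r}2\cD_{\sigma_+}+\tfrac{1-r}2\cD_{\sigma_-},
\]
where $\gamma_z\geq0$ and $T_2^{-1}=(2T_1)^{-1}+2\gamma_z$.
Here $G=\diag(T_2^{-1},T_2^{-1},T_1^{-1})$ and $b=(0,0,r^\star/T_1)$.
For $r\leq r^\star$ the minimum in~\eqref{eq:f} is attained at $\tau_r$, so
\begin{equation} \label{eq:f-bloch}
f(h(r))=T_1^{-1}(r-r^\star)\ath r.
\end{equation}
If $T_2\leq T_1$, this is true for all $r<1$.

\begin{lemma} \label{lemma:bloch-kappa}
If $r^\star T_2\leq T_1$, then $\kappa\geq g_{\max}\geq\gamma$.
\end{lemma}

\begin{proof}
Since $\cT_r=r\cD_{\sigma_+}+\frac{1-r}4(\cD_{\sigma_x}+\cD_{\sigma_y})$, we have
\[
\kappa\geq4\gamma_z+\frac{2(1-r^\star)}{T_1}=\frac2{T_2}+\frac{1-2r^\star}{T_1}.
\]
By assumption this is at least $1/T_1$.
If $T_2\leq T_1$ it is also at least $1/T_2$.
\end{proof}

\subsection{Arbitrary relaxation times}

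At the slope $1/T_1$ no condition on $T_2$ is needed.
The proof of the following lemma is the intertwining argument of Carlen and Maas~\cite{CM17}, carried out in the presence of a second system.

\begin{lemma} \label{lemma:thermal}
For $r\in[0,1]$ and every invertible state $\rho$ on $\sA\sB$ it holds that $\cE_{\cT_r}(\rho)+\chi(\rho)\geq h(r)$.
Hence $\cT_r$ is additive at $1$, with $c_{\cT_r}(1)=h(r)$.
\end{lemma}

\begin{proof}
For the inequality we may assume $r<1$ by continuity.
Put $p_\pm=(1\pm r)/2$ and $\Phi_t=e^{t\cT_r}$.
Let $J(\rho)$ be the decay rate of the relative entropy $D(\Phi_t\rho\|\tau_r\otimes\rho_\sB)$ at $t=0$.
In an eigenbasis of $\rho$ with eigenvalues $\lambda_j$,
\[
J(\rho)=\cE_{\cT_r}(\rho)+\tr\big((\tau_r-\rho_\sA)\log\tau_r\big)
=\sum_{j,k}|(\sigma_+)_{jk}|^2(p_+\lambda_k-p_-\lambda_j)\log\frac{p_+\lambda_k}{p_-\lambda_j}.
\]
Let $\rho'=\sigma_z\rho\sigma_z$, write $\rho_{ij}=\langle i|\rho|j\rangle$ for the blocks of $\rho$ with respect to $\sA$, and set
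\[
\xi(\rho)=p_+\sigma_+\rho-p_-\rho'\sigma_+
=\tau_r\otimes\rho_{10}+\sigma_+\otimes(p_+\rho_{11}-p_-\rho_{00}).
\]
The matrix $\sigma_z\xi(\rho)$ has entries $(\sigma_+)_{jk}(p_+\lambda_k-p_-\lambda_j)$.
Maximizing over the entries of $\sigma_zO$ thus shows that
\[
J(\rho)=\int_0^1\max_O\Big(2\Re\tr(O^*\xi(\rho))-yp_-\tr(\rho'OO^*)-(1-y)p_+\tr(\rho O^*O)\Big)\,dy.
\]
By the Kadison--Schwarz inequality the maximum does not increase if one channel is applied to $\xi(\rho)$, $\rho'$ and $\rho$ simultaneously.
The block form shows that $\xi(\Phi_t\rho)=e^{-t/2}\Phi_t\xi(\rho)$, and also $(\Phi_t\rho)'=\Phi_t\rho'$.
Therefore $J(\Phi_t\rho)\leq e^{-t}J(\rho)$.
Integration over $t\geq0$ gives $D(\rho\|\tau_r\otimes\rho_\sB)\leq J(\rho)$, which rearranges to
$\cE_{\cT_r}(\rho)+S(\rho)-S(\rho_\sB)\geq h(r)$.
This implies the stated inequality.
Taking $\sB$ trivial and $\rho=\tau_{r'}$ with $r'\to r$ identifies $c_{\cT_r}(1)$, and Lemma~\ref{lemma:split} gives additivity.
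\end{proof}

\begin{proposition} \label{prop:all-bloch}
For all non-unital Bloch equations and all $N$, the least entropy of a stabilizable state is $Nh(r^\star)$.
Moreover, if $S(\rho(0))\geq Nh(r_0)$, then $S(\rho(t))\geq Nh(r(t))$ as long as the solution of~\eqref{eq:reduced} satisfies $r(t)\leq0.56$, that is, $\lambda(t)\leq0.78$.
\end{proposition}

\begin{proof}
Let $T_1=1$.
Dephasing has non-negative entropy rate, so we may drop it from all lower bounds.
Lemma~\ref{lemma:thermal} shows that $N$ copies of $\cT_r$ have total entropy rate at least $Nh(r)-S(\rho)$.
For $r=r^\star$ this yields~\eqref{eq:floor} with rate $1$, which proves the first claim and the case $r_0=r^\star$.

Let $r_1>0.56$ be the solution of $(1+r_1)\ath r_1=1$, and let $S(\rho)=Nh(r)$ with $0<r<\min\{r_1,r^\star\}$.
Write $\cT_{r^\star}=\theta\cT_r+(1-\theta)\cT_1$ with $\theta=(1-r^\star)/(1-r)$.
The copies of $\cT_r$ contribute a non-negative rate.
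For $\cT_1$ we have $\alpha(r)=1-1/((1+r)\ath r)<0$.
So~\eqref{eq:tangent} applies by Lemma~\ref{lemma:split}, and the copies of $\cT_1$ have total rate at least $N(r-1)\ath r$.
As $(1-\theta)(r-1)=r-r^\star$, the full rate is at least $Nf(h(r))$.
Now use Lemma~\ref{lemma:compare}.
\end{proof}

\subsection{Mixed registers} \label{sec:mixed}

If the qubits relax at different speeds, it pays to keep the slow ones purer than their equilibrium.
This requires additivity at all slopes.

\begin{proposition} \label{prop:all-slopes}
The Bloch equations with $T_2\leq T_1$ and $0<r^\star<1$ are additive at every $\alpha\in\R$.
\end{proposition}

\begin{proof}
Let $T_1=1$.
By Lemma~\ref{lemma:bloch-kappa} and Theorem~\ref{thm:additive} it remains to check~\eqref{eq:one-site} for $\alpha>1$.
If $\chi(\rho)\geq h(r^\star)$, then Lemma~\ref{lemma:thermal} gives $\cE_\cL(\rho)+\alpha\chi(\rho)\geq\alpha h(r^\star)\geq c_\cL(\alpha)$.

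Otherwise $\chi(\rho)=h(r)$ with $r^\star<r<1$, where $r<1$ by Lemma~\ref{lemma:frenkel}.
With $\theta=r^\star/r$, and using $\gamma_z\geq1/4$, we can write
\[
\cL=\theta\cT_r+\tfrac{1-\theta}4(\cD_{\sigma_x}+\cD_{\sigma_y}+\cD_{\sigma_z})+\gamma_z'\cD_{\sigma_z},\qquad\gamma_z'\geq0.
\]
The first term has non-negative entropy rate by Lemma~\ref{lemma:thermal}, and so does the last.
The middle term is invariant under rotations, so we may choose two of its three axes orthogonal to the Bloch vector of $\rho_\sA$.
By Lemma~\ref{lemma:frenkel}, dephasing about either of them has entropy rate at least $2r\ath r$.
Hence $\cE_\cL(\rho)\geq(1-\theta)r\ath r=f(\chi(\rho))$, which implies~\eqref{eq:one-site}.
\end{proof}

Consider a cell of $m$ qubits, the $j$-th of which obeys Bloch equations with $T_{2,j}\leq T_{1,j}$ and $0<r_j^\star<1$.
Let $f_j$ be the corresponding functions~\eqref{eq:f-bloch}, and define
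\[
F(s)=\min\Big\{\sum_{j=1}^mf_j(s_j)\;:\;\sum_{j=1}^ms_j=s\Big\},\qquad0<s<m\log2.
\]
The minimum exists because each $f_j$ is continuous, bounded below and tends to $+\infty$ at $0$.
The function $F$ is convex, and hence locally Lipschitz.
It tends to $+\infty$ at the left endpoint and to $0$ from below at the right endpoint.
Thus it has a unique root
\[
s^\star=\min\Big\{\sum_{j=1}^mh(r_j)\;:\;\sum_{j=1}^m\frac{(r_j-r_j^\star)\ath r_j}{T_{1,j}}\leq0\Big\},
\]
and every solution of $\dot s=F(s)$ converges monotonically to $s^\star$.

\begin{theorem} \label{thm:mixed}
Consider~\eqref{eq:full} for $N$ copies of a cell of Bloch qubits with $T_{2,j}\leq T_{1,j}$ and $0<r_j^\star<1$.
Let $\dot s=F(s)$ with $s(0)=s_0\in(0,m\log2)$.
\begin{enumerate}[(i)]
\item For every $N$, every solution with $S(\rho(0))\geq Ns_0$ satisfies $S(\rho(t))\geq Ns(t)$ for all $t\geq0$.
\item If $\rho(0)=\omega^{\otimes N}$ with $S(\omega)=s_0$, then for every $T>0$ the infimum of $S(\rho(T))/N$ over all controls tends to $s(T)$ as $N\to\infty$.
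\item The limit $s^\star$ lies strictly below the equilibrium entropy $\sum_jh(r_j^\star)$ if and only if the times $T_{1,j}$ are not all equal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho$ be invertible with $s=S(\rho)/N<m\log2$, and let $-\alpha$ be the slope of a supporting line of $F$ at $s$.
Then $F(s)+\alpha s=\sum_jc_{\cL_j}(\alpha)$.
By Proposition~\ref{prop:all-slopes} the total entropy rate of $\rho$ is therefore at least $NF(s)$.
The claim follows from the comparison principle for scalar differential equations.

(ii) We use the standard conversion of states by random unitaries, cf.~\cite{HHO03}.
Suppose $S(\omega')<a<S(\omega'')$.
By typicality, $\omega'^{\otimes N}$ is $o(1)$-close in trace norm to a state of rank at most $e^{Na}$, and $\omega''^{\otimes N}$ is $o(1)$-close to a state with all eigenvalues at most $e^{-Na}$.
The first of these majorizes the second.
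Hence a mixture of unitaries maps $\omega'^{\otimes N}$ to $\omega''^{\otimes N}$ up to an error $o(1)$.

Divide $[0,T]$ into $K$ steps of length $\eps$, and define
\[
\hat s_0=s_0+\eps,\qquad\hat s_{k+1}=\hat s_k+\eps F(\hat s_k)+M\eps^2.
\]
For fixed $M$ this Euler scheme converges uniformly to $s(t)$ as $K\to\infty$.
Let $\omega_k$ be a product of states $\tau_{r_j}$ attaining the minimum in $F(\hat s_k)$.
For arguments of $F$ in a compact interval, these minimizers lie in a compact set of invertible states.
So we can fix $M$ such that, for all large $K$, free relaxation of $\omega_k$ for time $\eps$ produces a state of entropy less than $\hat s_{k+1}$.

In step $k$ we convert the current state to $\omega_k^{\otimes N}$ and then let it relax.
For fixed $K$ the conversion errors add up to $o(1)$.
By Fannes' inequality the final state, averaged over the random unitaries, has entropy at most $N\hat s_K+o(N)$.
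By concavity of the entropy, some fixed sequence of unitaries does at least as well, and short control pulses implement these unitaries to any accuracy.
Letting $N\to\infty$ and then $K\to\infty$ gives an upper bound matching~(i).

(iii) At $s_j=h(r_j^\star)$ the function $f_j$ vanishes and has slope $-1/T_{1,j}$.
If all slopes agree, this point minimizes the convex problem defining $F$, so $F$ vanishes at the equilibrium entropy.
Otherwise, moving a little entropy between two species with different slopes shows that $F$ is negative there.
\end{proof}

\appendix

\section{Technical computations} \label{app:calc}

\subsection{Three convex functions}

\begin{lemma} \label{lemma:three}
Each of the three expressions in~\eqref{eq:three} is a convex function of $h(r)$ for $r\in(0,1)$.
\end{lemma}

\begin{proof}
Since $h'(r)=-\ath r$, a smooth function $g(r)$ is convex in $h(r)$ if and only if $g'(r)/\ath r$ is non-decreasing.
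With $r=\tanh y$ the three quotients are
\[
1+\frac{\sinh2y}{2y},\qquad1-\frac1{y(1+\tanh y)},\qquad1+\coth^2y-\frac{\coth y}y.
\]
The first two are increasing.
The derivative of the third, multiplied by $y^2\sinh^3y$, equals
\[
\sinh^2y\cosh y+y\sinh y-2y^2\cosh y=\sum_{k\geq1}\Big(\frac{9^k-1}4-8k^2+6k\Big)\frac{y^{2k}}{(2k)!}.
\]
The coefficients vanish for $k=1,2$ and are positive for $k\geq3$.
\end{proof}

\subsection{Entropy rate of dephasing}

We use Frenkel's formula~\cite{Frenkel23} in the form given in~\cite{HT24}.
For invertible states $\rho$ and $\omega$,
\begin{equation} \label{eq:frenkel}
D(\rho\|\omega)=\int_1^\infty\Big(\frac1u\tr(\rho-u\omega)_++\frac1{u^2}\tr(\omega-u\rho)_+\Big)\,du,
\end{equation}
where $(\cdot)_+$ denotes the positive part.
The last claim of the next lemma is an infinitesimal counterpart of the pinching inequalities of~\cite{BM26}, and we include its short proof.

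\begin{lemma} \label{lemma:frenkel}
Let $\rho$ be an invertible state on $\sA\sB$, and let $X=n\cdot\sigma$ act on $\sA$, where $n$ is a real unit vector.
Put $\bar\rho=(\rho+X\rho X)/2$ and $\varphi(y)=2\tr(\rho-(1+y)\bar\rho)_+$.
Then
\[
S(\bar\rho)-S(\rho)=\int_0^1\frac{\varphi(y)}{1-y^2}\,dy,\qquad
\cE_{\cD_X}(\rho)=\int_0^1\frac{4\varphi(y)}{(1-y^2)^2}\,dy.
\]
Moreover $\chi(\rho)=h(r)$ for some $r\in[0,1)$, and if $\tr(X\rho)=0$, then $\cE_{\cD_X}(\rho)\geq2r\ath r$.
\end{lemma}

\begin{proof}
Write $\rho=\bar\rho+\Delta$, so that $X\rho X=\bar\rho-\Delta$.
Conjugation by $X$ shows that $\tr(\pm\Delta-y\bar\rho)_+=\varphi(y)/2$, and this vanishes for $y\geq1$.

We have $S(\bar\rho)-S(\rho)=D(\rho\|\bar\rho)$.
Substituting $u=1+y$ in the first term of~\eqref{eq:frenkel} and $u=1/(1-y)$ in the second gives the integrand $\frac12\varphi(y)\big(\frac1{1+y}+\frac1{1-y}\big)$.
Similarly $\cE_{\cD_X}(\rho)=D(\rho\|X\rho X)$.
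With $u=(1+y)/(1-y)$, both traces in~\eqref{eq:frenkel} now equal $(1+u)\varphi(y)/2$, and the second identity follows.

The function $\varphi(y)+y=\|\Delta-y\bar\r\rho\|_1$ is even and convex on $\R$.
So on $[0,\infty)$ the function $\varphi$ is convex with slopes in $[-1,0]$, and $\varphi(y)=\mathbb E(Y-y)_+$ for a random variable $Y$ with values in $[0,1]$.
Integrating by parts twice, the two identities become
\[
S(\bar\rho)-S(\rho)=\log2-\mathbb E\,h(Y),\qquad
\cE_{\cD_X}(\rho)=2\,\mathbb E\,(Y\ath Y).
\]
The second quantity is finite, so $Y<1$ almost surely.

If $\tr(X\rho)=0$, the outcomes of measuring $X$ are equally likely, and hence
\[
\log2\geq S(\rho_\sA)\geq\chi(\rho)\geq S(\rho)-S(\bar\rho)+\log2=\mathbb E\,h(Y)>0.
\]
Such an $X$ always exists, which shows that $\chi(\rho)=h(r)$ with $r\in[0,1)$.
Finally $y\ath y$ is a decreasing function of $h(y)$, and it is convex by Lemma~\ref{lemma:three}.
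Jensen's inequality therefore gives $\mathbb E\,(Y\ath Y)\geq r\ath r$.
\end{proof}

\end{document}
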